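# No matrix-independent metric makes the ordered eigenvector problem weak-strongly-convex almost everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimisis conjectured that problems solvable with linear convergence are convex-like in some Riemannian metric. We disprove the version in which one smooth metric has to serve all instances, at almost every point. The counterexample is the computation of two or more ordered eigenvectors of a real symmetric matrix of size $n\ge3$ through Brockett's cost. Among all weights in this cost and all smooth metrics, only the standard Grassmannian has the property, up to scale. For metrics that are also independent of the weights, we show that the worst-case radius of weak-strong-convexity of the ordered problem has order $\kappa^{-1/2}$, where $\kappa$ is the condition number at the solution.

*Keywords:* Riemannian optimization; Weak-strong-convexity; Eigenvalue problem; Flag manifold; Rigidity.

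## 1. Introduction

Several classical matrix problems have a convexity-like structure. Computing a dominant eigenspace is geodesically weak-strongly-convex on the Grassmannian [Alimisis and Vandereycken (2022)], and so is computing a polar factor on the orthogonal group [Alimisis and Vandereycken (2024)]. In both cases the inequality holds, with a point-dependent parameter, all the way to the cut locus of the solution. In both cases the metric is chosen before the input matrix is seen.

Alimisis (2024) conjectured that linear convergence of an algorithm always reflects a structure of this kind in some metric. He proved that a smooth objective is weak-strongly-convex when every step of Riemannian gradient descent contracts the distance to the solution, under an upper curvature bound and, in positive curvature, restrictions on the radius and step size. The closest later result that we know is Theorem 1.10 in [Boumal et al. (2026)]: a smooth, globally Polyak–Łojasiewicz function on a complete contractible manifold is geodesically convex in some complete metric. That metric is built from the function and its solution set.

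The conjecture does not specify whether such dependence is allowed. We study the form that holds in the examples above:

> If one algorithm solves a class of problems with linear convergence from almost every starting point, is there one Riemannian metric in which all of them are weak-strongly-convex at almost every point?

The answer is negative for a close relative of the first example. Subspace iteration, implemented with QR factorizations, also finds the individual eigenvectors in order, with linear convergence. We prove that, in every smooth metric for this problem, there is an open set of matrices and starting points for which all short gradient steps move *away* from the solution. The standard Grassmannian is the only exception among all weights and metrics (Theorem 7). No invariance or curvature assumption is made. Section 4 determines what survives near the solution.

## 2. Important notions and background

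Throughout, $n\ge3$, matrices are real and metrics are $C^\infty$. Appendix A collects the standard geometric facts that we use.

Fix weights $N=\operatorname{diag}(\nu_1\ge\dots\ge\nu_n)$ taking $r\ge2$ distinct values, and write $[Q]=QNQ^T$. The set $M_N=\{[Q]:Q\in SO(n)\}$ is a flag manifold. For symmetric $A$, the problem of [Brockett (1991)] is
$$\min_{X\in M_N} f_A(X),\qquad f_A(X)=-\operatorname{tr}(AX).\tag{1}$$
If $r=2$, then $M_N$ is a Grassmannian and (1) asks for a dominant eigenspace. If $\nu_1>\dots>\nu_k>\nu_{k+1}=\dots=\nu_n$, it asks for the $k$ leading eigenvectors, in order and up to sign.

The minimizers are exactly the points $[Q]$ with $Q^TAQ$ diagonal and nonincreasing [Theobald (1975)]. When $A$ has simple eigenvalues $\lambda_1>\dots>\lambda_n$, there is a unique minimizer $X^*$, with value $f^*$. After shifting $A$ to be positive definite, subspace iteration converges to $X^*$ from almost every start, with linear rate at most $\max_j\lambda_{j+1}/\lambda_j$ [Golub and Van Loan (2013), Section 8.2].

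Let $E_{ij}=e_je_i^T-e_ie_j^T$, and equip the skew-symmetric matrices with $\langle Z,Z'\rangle=\frac12\operatorname{tr}(Z^TZ')$. We denote by $Z_Q$ the velocity of $[Qe^{tZ}]$ at $t=0$. In the *standard metric*, $\|Z_Q\|^2=\sum_{\nu_i>\nu_j}Z_{ij}^2$. If $Q^TAQ=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ in any order, then
$$f_A([Qe^Z])=f_A([Q])+\sum_{i<j}(\lambda_i-\lambda_j)(\nu_i-\nu_j)Z_{ij}^2+O(\|Z\|^3).\tag{2}$$

Given a metric, weak-strong-convexity at a point $X$ outside the cut locus of $X^*$ is the inequality
$$f_A(X)-f^*\le\frac1a\langle\operatorname{grad}f_A(X),-\log_X(X^*)\rangle-\frac\mu2\operatorname{dist}^2(X,X^*).\tag{3}$$
Whatever the values of $a>0$ and $\mu\ge0$, it implies
$$\langle\operatorname{grad}f_A(X),-\log_X(X^*)\rangle\ge0.\tag{4}$$
It is this weaker property that we rule out.

**Definition 1.** A metric on $M_N$ is *admissible* if (4) holds for almost every pair $(A,X)$.

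**Lemma 2.** *A metric is admissible if and only if, for every symmetric $A$, the function $f_A$ is nondecreasing along every minimizing geodesic that starts at one of its minimizers. In that case, a minimizing geodesic between two minimizers consists of minimizers.*

**Proof.** The pairs where $A$ has simple spectrum and $X$ is outside the cut locus of $X^*$ form an open set of full measure. The left side of (4) is continuous there. So admissibility is equivalent to the stated monotonicity for all $A$ with simple spectrum.

If $[Q]$ minimizes a general $f_A$, with $Q^TAQ$ diagonal and nonincreasing, perturb this diagonal to be strictly decreasing and pass to the limit. The last claim follows from monotonicity. ∎

## 3. Main result

We need four lemmas. The first turns inequality (4) into equations at saddle points. It starts from the continuous-time form of the link between (4) and contraction in [Alimisis (2024)].

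**Lemma 3.** *Let the metric be admissible, let $x$ minimize $f_A$, and let $y\ne x$ be a critical point. Let $U$ be the set of final velocities of unit-speed minimizing geodesics from $x$ to $y$. Let $h$ be an eigenvector of the Riemannian Hessian at $y$, with eigenvalue $\sigma$.*

1. *If $\sigma>0$, then $\langle\xi,h\rangle=0$ for all $\xi\in U$.*
2. *If $\sigma<0$, then $\min_{\xi\in U}\langle\xi,h\rangle\le0\le\max_{\xi\in U}\langle\xi,h\rangle$.*

**Proof.** By Lemma 2 and the first variation formula, $\operatorname{dist}(x,\cdot)$ has nonpositive right derivative along the negative gradient flow. Hence the time-one map $\Phi$ of this flow does not increase the distance to $x$.

The derivative of this distance at $y$ in direction $h$ is $\Delta(h)=\min_{\xi\in U}\langle\xi,h\rangle$. Since $\Phi(y)=y$ and $D\Phi(y)h=e^{-\sigma}h$, we get $e^{-\sigma}\Delta(\pm h)\le\Delta(\pm h)$. Thus $\Delta(\pm h)\ge0$ if $\sigma>0$, and $\Delta(\pm h)\le0$ if $\sigma<0$. ∎

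**Lemma 4.** *Let $g$ be admissible, let $\nu_j>\nu_{j+1}$ and put $E=E_{j,j+1}$. Each circle $\Gamma(t)=[Qe^{tE}]$, of period $\pi$, is a geodesic and contains all minimizing geodesics between its points. There is a constant $b>0$ such that*
$$g(E_Q,Z_Q)=b\langle E,Z\rangle\quad\text{for all }Q,Z.\tag{5}$$

**Proof.** The circle is the set of minimizers when $Q^TAQ$ is diagonal and decreasing with the single tie $\lambda_j=\lambda_{j+1}$. By Lemma 2, it contains the minimizing geodesics between its points. In particular, it is a geodesic up to parametrization.

Next, let $Q^TAQ$ be a strictly decreasing diagonal with entries $j$ and $j+1$ exchanged. The minimizer is $\Gamma(\pi/2)$. By (2), $\Gamma(0)$ is a nondegenerate critical point of index one, and minimizing geodesics from $\Gamma(\pi/2)$ reach it parallel to $E_Q$. By Lemma 3, $E_Q$ is orthogonal to all positive eigenvectors, so it is the negative eigenvector. Hence $g(E_Q,\cdot)$ is proportional to $\operatorname{Hess}f_A(E_Q,\cdot)$. By (2), this gives (5) with a smooth function $b(Q)$.

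To see that $b$ is constant, take $Z\perp E$ and a test function $\phi$, and put $Q_s(t)=Qe^{tE}e^{s\phi(t)Z}$. Then
$$Q_s^{-1}\dot Q_s=E+s\big(\phi[E,Z]+\dot\phi Z\big)+O(s^2).$$
The first-order term is orthogonal to $E$, so $[Q_s]$ has squared speed $b(Q_s)+O(s^2)$. The first variation of length vanishes for all $\phi$. Therefore the derivative of $b$ along the left-invariant field $Z$ is zero. For $n\ge3$, the matrices $Z\perp E$ generate $\mathfrak{so}(n)$, so $b$ is constant. ∎

The remaining two lemmas concern the pattern
$$\nu_1>\nu_2=\dots=\nu_{n-1}>\nu_n.\tag{6}$$
A point $[Q]$ is now a pair of orthogonal lines, spanned by $u=Qe_1$ and $v=Qe_n$. We write tangent vectors as triples $(p,q,\omega)$, where
$$\dot u=p+\omega v,\qquad \dot v=q-\omega u,\qquad p,q\perp u,v.$$
By Lemma 4 with $j=1$ and $j=n-1$, an admissible metric has the form
$$g=b_1\|p\|^2+b_2\|q\|^2+c\,\omega^2,\tag{7}$$
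with constants $b_1,b_2>0$ and a smooth function $c>0$.

Let $\Gamma(t)=[e^{tE_{12}}]$ and $x=\Gamma(0)$. Let $y_s$ be the point with
$$u=\cos s\,e_2-\sin s\,e_n,\qquad v=\sin s\,e_2+\cos s\,e_n,$$
so that $y_0=\Gamma(\pm\pi/2)$. Rotations preserve admissibility, so what we prove for $\Gamma$ and $x$ also holds for their rotated copies.

**Lemma 5.** *Assume (6) and let $g$ be admissible. The points $x$ and $y_0$ are not conjugate along either half of $\Gamma$. For small $s$, exactly two minimizing geodesics $\gamma_s^\pm$ join $x$ to $y_s$. They are smooth deformations of the two halves, and both arrive with $\langle q,e_1\rangle=0$.*

**Proof.** Let $f_B$ have minimizer set $\Gamma$, as in Lemma 4. By (2), its Hessian is positive definite transversally to $\Gamma$. Let $\mathcal J\neq0$ be a normal Jacobi field along one half, vanishing at $x$. It comes from a variation through geodesics from $x$, along which
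$$f_B-\min f_B=\tfrac{\varepsilon^2}{2}\operatorname{Hess}f_B(\mathcal J,\mathcal J)+o(\varepsilon^2).$$
On any compact part of the half that excludes $y_0$, these geodesics are minimizing for small $\varepsilon$. By Lemma 2, $\operatorname{Hess}f_B(\mathcal J,\mathcal J)$ is nondecreasing away from $x$. So $\mathcal J$ cannot vanish at $y_0$.

The inverse function theorem now gives the geodesics $\gamma_s^\pm$. By compactness and Lemma 4, every minimizing geodesic from $x$ to $y_s$ is one of them when $s$ is small.

Take $A=e_1e_1^T$, for which
$$f_A=-\nu_2-(\nu_1-\nu_2)\langle u,e_1\rangle^2+(\nu_2-\nu_n)\langle v,e_1\rangle^2.$$
The point $x$ is a minimizer and every $y_s$ is critical. By (7), $(e_1,0,0)$ is a negative eigenvector of the Hessian at $y_s$, and $(0,e_1,0)$ is a positive one. The final velocities of $\gamma_s^\pm$ have inner products of strictly opposite signs with the negative eigenvector. So both geodesics are minimizing by part 2 of Lemma 3. Part 1 gives $\langle q,e_1\rangle=0$. ∎

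**Lemma 6.** *Assume (6) and let $g$ be admissible. Then $c$ is constant. Moreover, with $\alpha=1-b_1/c$ and $\beta=b_1/b_2-1$, the solution of $\ddot\chi=\alpha\beta\chi$, $\chi(0)=0$, $\dot\chi(0)=\alpha$ satisfies $\chi(\pi/2)=1$.*

**Proof.** We compare the lengths of $\gamma_s^\pm$ to third order in $s$. The computation is in Appendix B. ∎

> **Theorem 7.** *Let $n\ge3$ and let $N$ have $r\ge2$ distinct entries. A smooth Riemannian metric on $M_N$ is admissible if and only if $r=2$ and the metric is a constant multiple of the standard one.*
>
> *In every other case, there is a nonempty open set of pairs $(A,X)$, with $A$ of simple spectrum, at which (3) fails for all $a>0$ and $\mu\ge0$. At these pairs, every sufficiently short step of Riemannian gradient descent increases the distance to $X^*$.*

**Proof.** The second statement follows from the first, by continuity of (4) and the first variation formula.

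Suppose $r=2$. The standard metric is admissible by Proposition 8 in [Alimisis and Vandereycken (2022)]. That result bounds the left side of (4) below by $2(\theta/\tan\theta)(f_A(X)-f^*)$ whenever the largest principal angle $\theta$ between $X$ and $X^*$ is less than $\pi/2$. Conversely, the vectors $E_Q$ with $[Q]=X$ span the tangent space at $X$. So (5) says that an admissible metric is $b$ times the standard one.

Suppose now that $r\ge3$ and $g$ is admissible.

*Reduction to (6).* Let $N'$ be the diagonal block of $N$ running from the last occurrence of its largest value to the first occurrence of its third largest. Rotating only this block gives a copy $F$ of $M_{N'}$ in $M_N$. It is the minimizer set for a diagonal matrix that is constant on the block and otherwise strictly decreasing. By Lemma 2, minimizing geodesics for the induced metric on $F$ are minimizing in $M_N$.

Every instance on $F$ extends, up to an additive constant, to an instance on $M_N$ with the same minimizers: put large diagonal entries before the block and very negative ones after it. By Lemma 2, the induced metric is admissible.

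We may therefore assume (6) and (7), with $c$ constant by Lemma 6. Replacing $(X,A)$ by $(-X,-A)$ exchanges $u$ with $v$ and $b_1$ with $b_2$. So we may assume $b_1\ge b_2$, and Lemma 6 also holds for $\alpha'=1-b_2/c$ and $\beta'=b_2/b_1-1$.

*The case $b_1>b_2$.* Here $\beta>0$ and $-1<\beta'<0$. If $\alpha'\le0$, the corresponding $\chi$ is nonpositive, contrary to Lemma 6. Thus $0<\alpha'<1$ and $\varphi:=\frac\pi2\sqrt{\alpha'|\beta'|}\in(0,\frac\pi2)$. Lemma 6 gives
$$\sin^2\varphi=\frac{|\beta'|}{\alpha'}=\frac{b_2^{-1}-b_1^{-1}}{b_2^{-1}-c^{-1}}.$$
This is less than one, so $\alpha>0$. With $\theta:=\frac\pi2\sqrt{\alpha\beta}$, Lemma 6 also gives
$$\sinh^2\theta=\frac\beta\alpha=\frac{b_2^{-1}-b_1^{-1}}{b_1^{-1}-c^{-1}}=\tan^2\varphi.$$
We have $\varphi\sin\varphi=\frac\pi2|\beta'|$, $\theta\sinh\theta=\frac\pi2\beta$ and $1/|\beta'|-1/\beta=1$. Hence
$$\frac1{\varphi\sin\varphi}-\frac1{\theta\sinh\theta}=\frac2\pi.$$
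Put $k=\cos\varphi=1/\cosh\theta\in(0,1)$ and multiply by $\sin^2\varphi$:
$$\frac{\sin\varphi}\varphi-k^2\frac{\sinh\theta}\theta-\frac2\pi(1-k^2)=0.\tag{8}$$
In Appendix B we verify the elementary bounds
$$\frac{\sin\varphi}\varphi\ge\frac{2+(\pi-2)\cos\varphi}\pi,\qquad\frac{\sinh\theta}\theta\le\frac{2+\cosh\theta}3.\tag{9}$$
They show that the left side of (8) is at least $(\frac23-\frac2\pi)k(1-k)>0$, a contradiction.

*The case $b_1=b_2$.* Scale so that $b_1=b_2=1$. Lemma 6 gives $\alpha=2/\pi$.

The reflection that fixes $e_1,e_2,e_n$ and negates the other basis vectors acts as an isometry. By local uniqueness it fixes $\gamma_s^+$, so $u$ and $v$ stay in $\operatorname{span}(e_1,e_2,e_n)$ along this geodesic. Complete them to an orthonormal frame $(u,w,v)$ of that space, starting at $(e_1,e_2,e_n)$. In terms of its angular velocity $\Omega$, the metric is $\Omega_u^2+c\,\Omega_w^2+\Omega_v^2$.

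This is the classical symmetric top. Its angular momentum $L=\Omega_uu+c\,\Omega_ww+\Omega_vv$ is conserved. Parametrize $\gamma_s^+$ on $[0,T]$ so that $\|L\|=1$, and put $W=\langle L,w\rangle$. Then $\Omega=L-\alpha Ww$. It follows that $w$ rotates about $L$ with unit angular speed and that $W$ is constant. The planar vector $(\langle L,u\rangle,\langle L,v\rangle)$ has length $\sqrt{1-W^2}$ and rotates with angular speed $\alpha|W|$.

As $s\to0$, we have $W\to0$ and $T\to\pi/2$. The endpoint satisfies $w(T)=-e_1$, so $\langle L,u(0)\rangle=-W$. In particular $W\ne0$ for small $s\ne0$, since otherwise the geodesic would follow $\Gamma$. The arrival condition of Lemma 5 says that $\Omega_u(T)=\langle L,u(T)\rangle=0$. Therefore
$$\sin(\alpha|W|T)=k,\qquad\text{where now } k:=\frac{|W|}{\sqrt{1-W^2}}.$$
Also $0=\langle w(0),w(T)\rangle=W^2+(1-W^2)\cos T$, so $T=\frac\pi2+\arcsin k^2$. Combining these,
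$$\arcsin k=\frac k{\sqrt{1+k^2}}\Big(1+\frac2\pi\arcsin k^2\Big)$$
for arbitrarily small $k>0$. The coefficients of $k^3$ give $\frac16=\frac2\pi-\frac12$, that is, $\pi=3$. This contradiction completes the proof. ∎

**Remark 1.** The theorem already applies to $N=\operatorname{diag}(2,1,0,\dots,0)$, which asks for the two leading eigenvectors. The metric may be tailored to $N$. In particular, the theorem covers the invariant metrics in which the gradient flows of all $f_A$ are explicit [Eschenburg and Mare (2006)].

**Remark 2.** The set of bad pairs depends on the metric. We do not bound its measure, or the eigengaps of its matrices, from below.

## 4. Local counterparts of Theorem 7

For fixed weights, the obstruction in Theorem 7 disappears near the solution.

**Proposition 8.** *Fix $N$ and an $O(n)$-invariant metric on $M_N$. There are $\rho,C_0>0$ such that, for every $A$ with simple spectrum, (3) holds whenever $\operatorname{dist}(X,X^*)<\rho$, with $a=1$ and $\mu=C_0\min\{\lambda_j-\lambda_{j+1}:\nu_j>\nu_{j+1}\}$.*

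**Proof.** See Appendix B. ∎

This changes if the weights are also part of the input. Fix their multiplicities, with jumps at the indices $d_1<\dots<d_{r-1}$, and identify all the corresponding $M_N$ with one flag manifold through $Q$. An instance is now a pair $(A,N)$, with $A$ of simple spectrum. Its condition number $\kappa$ is the ratio of the largest to the smallest positive coefficient in (2) at $X^*$.

> **Theorem 9.** *Fix multiplicities with $r\ge3$ and any smooth metric on the flag manifold. There are $C_1,C_2>0$, depending on this manifold and metric, such that:*
>
> 1. *Every instance satisfies (3), with $a=1$ and some $\mu>0$, within distance $C_1\kappa^{-1/2}$ of $X^*$.*
> 2. *There are instances with arbitrarily large $\kappa$ for which (4) fails within distance $C_2\kappa^{-1/2}$ of $X^*$.*

**Proof.** Use normal coordinates $x$ at $X^*=[Q^*]$, in which the left side of (4) is $Df_A(x)x$. Let $P_j$ and $\Pi_l$ project onto the first $j$ columns of $Q^*$ and the first $l$ columns of $Q$. Summation by parts gives
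$$f_A-f^*=\sum_{j,l}(\lambda_j-\lambda_{j+1})(\nu_l-\nu_{l+1})\,\phi_{jl},\tag{10}$$
where $\phi_{jl}=\|(I-\Pi_l)P_j\|_F^2$ for $j\le l$, and $\phi_{jl}=\|(I-P_j)\Pi_l\|_F^2$ otherwise.

For part 1, normalize $\lambda_1-\lambda_n=\nu_1-\nu_n=1$. The coefficients in (10) then sum to one. So $f_A-f^*=\|F\|^2$ for a map $F$ with $F(0)=0$, whose second derivatives near $0$ are bounded uniformly over all instances. By (2), $\|DF(0)x\|\ge2C\kappa^{-1/2}\|x\|$ with a uniform $C>0$. If $C_1$ is small and $\|x\|\le C_1\kappa^{-1/2}$, Taylor's formula yields
$$\|F(x)\|\ge C\kappa^{-1/2}\|x\|,\qquad\|DF(x)x-F(x)\|\le\tfrac14\|F(x)\|.$$
Hence $Df_A(x)x\ge\frac32\|F(x)\|^2$, which gives (3) with $a=1$ and $\mu=C^2/\kappa$.

For part 2, take $Q^*=I$. Use the chart $Q=e^Z$, with $Z_{ij}=0$ whenever $\nu_i=\nu_j$, and cut matrices into $3\times3$ blocks at $d_1$ and $d_2$. The functions
$$\psi_+=\sum_{k\ge2}\phi_{d_1d_k},\qquad\psi_-=\sum_{k\ge2}\phi_{d_kd_1}$$
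are comparable to the squared norms of the blocks $Q_{13}$ and $Q_{31}$. So they are locally comparable to the squared distances to their zero sets, which are the submanifolds
$$Z_{13}=\mp\tfrac12Z_{12}Z_{23}+O(\|Z\|^3).$$
These have the same tangent space at $X^*$ but differ at second order. Whatever the metric, one of them has a nonzero second fundamental form there. Call it $S$, and call its function $\psi$.

Then $S$ contains a curve with normal coordinates $x(\rho)=\rho\xi+\rho^2\xi'+O(\rho^3)$, where $\xi'\ne0$ is normal to $S$. Since $x(\rho)/2=x(\rho/2)+\rho^2\xi'/4+O(\rho^3)$, for small $\rho$ we have
$$\psi(x(\rho))=0,\qquad\psi(x(\rho)/2)\ge C'\rho^4.$$

In (10), give the value $1$ to the gaps of $A$ and $N$ that multiply terms of $\psi$. Give the value $\varepsilon$ to all other gaps of $A$ and all other jumps of $N$. At each $d_k$ the product of the two gaps is $\varepsilon$, so $\kappa=\Theta(1/\varepsilon)$. Also,
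$$\psi\le f_A-f^*\le\psi+C''\varepsilon\|x\|^2.$$
Let $\rho$ be a large fixed multiple of $\sqrt\varepsilon$. For small $\varepsilon$, we get $f_A(x(\rho)/2)>f_A(x(\rho))$. So (4) fails somewhere on the radial segment between these two points. ∎

## 5. Conclusion

Subspace iteration solves the eigenspace problem and the ordered eigenvector problem with linear convergence. Only the first is convex-like almost everywhere in a smooth matrix-independent metric, and that metric is unique up to scale. A general form of the conjecture must therefore let the metric depend on the instance, restrict the region, or give up monotonicity along minimizing geodesics. For fixed weights with $r\ge3$, we do not know the largest region that a matrix-independent metric can cover.

## Appendix A. Facts from Riemannian geometry

The following hold on every compact connected Riemannian manifold. For background, see [Sakai (1996)].

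*Cut locus:* The cut locus of a point has measure zero and contains no interior point of a minimizing geodesic from that point. The cut time depends continuously on the initial velocity. The pairs $(x,y)$ with $y$ outside the cut locus of $x$ form an open set, on which $\log_y(x)$ is smooth.

*First variation:* Along a $C^1$ curve leaving $y\ne x$ with velocity $h$, the right derivative of $\operatorname{dist}(x,\cdot)$ is $\min_\xi\langle\xi,h\rangle$. The minimum is over the final velocities of unit-speed minimizing geodesics from $x$ to $y$.

*Conjugate points:* If the endpoints of a geodesic are not conjugate, a Jacobi field along it is determined by its endpoint values. Nearby endpoints are joined by a unique nearby geodesic, which depends smoothly on them.

## Appendix B. Missing proofs from Sections 3 and 4

### B.1 Proof of Lemma 6

Scale so that $b_1=1$. Put $\alpha(t)=1-1/c(\Gamma(t))$, which has period $\pi$, and $\beta=1/b_2-1$.

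*The Jacobi equation.* Near $\Gamma$, use the coordinates $(t,Z)\mapsto[e^{tE_{12}}e^Z]$, with $Z$ in the span of $E_{1k}$ $(3\le k\le n)$ and $E_{kn}$ $(2\le k<n)$. We call $Z=z_1E_{n1}+z_2E_{n2}$ the $z$-plane. The point $y_s$ lies in it, with coordinates $t=\pm\pi/2$ and $z=(\pm s,0)$.

The length element of a graph $Z(t)$ has no linear term, and its quadratic term involves $c$ only through $c(\Gamma(t))$. The quadratic term is therefore invariant under the reflection that fixes $e_1,e_2,e_n$ and negates the other basis vectors. So the Jacobi equation decouples into the $z$-plane and the remaining coordinates. By the absence of conjugate points, the variation fields of $\gamma_s^\pm$ at $s=0$ lie in the $z$-plane.

Let $J(z_1,z_2)=(-z_2,z_1)$, $D=\frac d{dt}+J$ and $\zeta=Dz$. For $Q=e^{tE_{12}}e^{Z(t)}$,
$$Q^{-1}\dot Q=E_{12}+Y+\tfrac12[Y,Z]+O_3,\qquad Y=\dot Z+[E_{12},Z],$$
where $O_k$ denotes terms of order $k$ in $(Z,\dot Z)$. In the $z$-plane, this formula and the symmetry $z\mapsto-z$ give
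$$\omega^2=\zeta_1^2+O_4,\qquad\|q\|^2=\zeta_2^2+O_4,\qquad\|p\|=1-\tfrac12\langle\zeta,Jz\rangle+O_4.$$
With $K=\operatorname{diag}(c(\Gamma(t)),b_2)$, the length element is thus $1+\mathcal L_2+\mathcal L_3+O_4$, where
$$\mathcal L_2=\tfrac12\langle K\zeta-Jz,\zeta\rangle,\qquad\mathcal L_3=\tfrac12\zeta_1^2\langle\nabla_zc,z\rangle.$$
The Euler–Lagrange equation of $\mathcal L_2$ is $D(K\zeta-Jz)=0$. In terms of $P=JK\zeta=(-b_2\zeta_2,c\zeta_1)$, it reads
$$z=m-P,\qquad Dm=0,\qquad\dot P_1=\alpha P_2,\qquad\dot P_2=\beta P_1.\tag{11}$$
Note that $m(t\pm\pi/2)=\mp Jm(t)$.

*Boundary conditions.* Apply Lemma 5 with starting point $\Gamma(\tau)$. The variation fields $z^\pm$ vanish at $\tau$ and equal $(\pm1,0)$ at $\tau\pm\pi/2$. At that endpoint, the arrival condition gives $\zeta_2=0$, that is, $P_1=0$. By (11), there are numbers $\sigma_\pm$ with
$$P^\pm(\tau)=(\mp\sigma_\pm,1),\qquad P^\pm(\tau\pm\pi/2)=(0,\sigma_\pm).\tag{12}$$
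They are nonzero, because $P^\pm$ are nonzero solutions of a linear equation.

Let $I^+=[\tau,\tau+\pi/2]$ and $I^-=[\tau-\pi/2,\tau]$. The $s^2$-term of the graph of $\gamma_s^\pm$ vanishes at both ends, so it pairs to zero with the Jacobi field in the second variation. Hence
$$\operatorname{length}(\gamma_s^\pm)=\frac\pi2+s^2\int_{I^\pm}\mathcal L_2(z^\pm)+s^3\int_{I^\pm}\mathcal L_3(z^\pm)+O(s^4).\tag{13}$$
Integration by parts gives $\int_{I^\pm}\mathcal L_2=\frac12[\langle K\zeta,z\rangle]_{\partial I^\pm}=\sigma_\pm/2$. The two lengths are equal, so $\sigma_+=\sigma_-$.

Let $G(\tau)$ be the propagator of the equation for $P$ from $\tau$ to $\tau+\pi/2$. It has period $\pi$ and determinant one. By (12), $G_{12}(\tau)=1$, $G_{11}(\tau)=1/\sigma_+$ and $G_{22}(\tau-\pi/2)=1/\sigma_-$. Thus, for all $\tau$,
$$G_{12}(\tau)=1,\qquad G_{11}(\tau)=G_{22}(\tau+\pi/2).\tag{14}$$
For constant $c$, the first identity is $\chi(\pi/2)=1$. It remains to prove that $c$ is constant.

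*The case $\beta\ne0$.* By (14), $G_{21}(\tau)=G_{11}(\tau)G_{11}(\tau+\pi/2)-1$, which has period $\pi/2$. With $B=\begin{pmatrix}0&\alpha\\\beta&0\end{pmatrix}$, we have $\dot G=B(\tau+\pi/2)G-GB(\tau)$. Therefore
$$\dot G_{11}(\tau)=\alpha(\tau+\pi/2)G_{21}(\tau)-\beta=-\dot G_{22}(\tau+\pi/2).$$
By (14), both derivatives vanish. So $G_{21}$ is constant and $\alpha G_{21}=\beta\ne0$. Hence $c$ is constant along $\Gamma$ and all its rotated copies.

Exchanging $u$ and $v$ gives the same for the circles along which only $v$ moves. The directions $E_{1k},E_{kn}$ with $1<k<n$ generate $\mathfrak{so}(n)$, so $c$ is constant.

*The case $\beta=0$.* Let $\Lambda$ be a primitive of $\alpha$. Now (14) says that $\Lambda(\tau+\pi/2)-\Lambda(\tau)=1$, so $\alpha$ has period $\pi/2$. Put $h(t)=\nabla_z(1-1/c)$ at $(t,0)$. By (11) and (12),
$$P^\pm(t)=\big(\Lambda(t)-\Lambda(\tau\pm\pi/2),\,1\big),\qquad\mathcal L_3(z^\pm)=\tfrac12\langle h,z^\pm\rangle.$$

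If $Dm=0$, the graph of $\varepsilon m$ is a rotated copy of $\Gamma$ with the same parameter $t$. So $1-1/c$ also has integral one over $I^+$ along this graph. Differentiating in $\varepsilon$, and then in $\tau$, gives
$$\int_\tau^{\tau+\pi/2}\langle h,m\rangle=0,\qquad h(\tau+\pi/2)=-Jh(\tau).\tag{15}$$
In particular, $h(t+\pi)=-h(t)$.

By (11) and (15), equality of the cubic terms in (13) means that $\int_{I^+}\langle h,P^+\rangle=\int_{I^-}\langle h,P^-\rangle$. Shift the second integral by $\pi$ and put $S=\tau+\pi/2$. For all $S$,
$$\int_{S-\pi/2}^{S+\pi/2}\big[(\Lambda(t)-\Lambda(S))h_1(t)+h_2(t)\big]\,dt=0.$$
Let $H(S)=\int_{S-\pi/2}^{S+\pi/2}h$. Differentiating in $S$ gives $2h_2(S+\pi/2)=\alpha(S)H_1(S)$, which is $2h_1=-\alpha H_1$ by (15). Shifting by $\pi/2$ gives $2h_2=-\alpha H_2$. Consequently,
$$\dot H=-2Jh=\alpha JH,\qquad\text{so}\qquad H(S+\pi)=e^{2J}H(S).$$
But also $H(S+\pi)=-H(S)$, and a rotation by two radians does not have eigenvalue $-1$. Thus $H=0$ and $h=0$.

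This holds on every rotated copy of $\Gamma$. So the derivatives of $c$ along all $E_{kn}$ with $k<n$ vanish. These generate $\mathfrak{so}(n)$, and $c$ is constant. ∎

### B.2 Proof of the bounds (9)

These are known inequalities of Shafer–Fink and Cusa–Huygens type.

The function $\pi\sin\varphi-2\varphi-(\pi-2)\varphi\cos\varphi$ vanishes at $0$ and $\pi/2$. Its derivative is $\sin\varphi\,[(\pi-2)\varphi-2\tan(\varphi/2)]$. The bracket is concave and vanishes at $0$ with slope $\pi-3>0$. So the function first increases and then decreases, and it is nonnegative on $[0,\pi/2]$.

The second bound follows by comparing Taylor coefficients, since $3/(2j+1)!\le1/(2j)!$ for $j\ge1$. ∎

### B.3 Proof of Proposition 8

By invariance, assume that $A$ is diagonal and decreasing, so $X^*=N$. Let $P_j$ project onto the first $j$ coordinates and put $\phi_j=f_{P_j}-\min f_{P_j}$. Then
$$f_A-f^*=\sum_j(\lambda_j-\lambda_{j+1})\phi_j.$$

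Near $N$, the zero set of $\phi_j$ consists of the points commuting with $P_j$. This is the fixed set of the isometry given by conjugation with $2P_j-I$, so it is a linear subspace in normal coordinates $x$. Let $x^\perp$ be the component of $x$ orthogonal to this subspace. By Taylor's formula and (2), $\phi_j(x)=B_j(x)(x^\perp,x^\perp)$, with $B_j$ smooth and $B_j(0)$ positive definite. Hence
$$D\phi_j(x)x=2\phi_j(x)+O(\|x\|\,\|x^\perp\|^2)\ge\tfrac32\phi_j(x)$$
on a ball that does not depend on $A$.

By (2), after shrinking this ball we also have $\sum_{\nu_j>\nu_{j+1}}\phi_j\ge C_0\|x\|^2$ on it. Thus $f_A-f^*\ge\mu\|x\|^2$, and
$$Df_A(x)x\ge\tfrac32(f_A-f^*)\ge f_A-f^*+\tfrac\mu2\|x\|^2,$$
which is (3) with $a=1$. ∎
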